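# Similarity Join Size Estimation in One Pass with Near-Optimal Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The size of an equi-join can be estimated from one scan and a tiny synopsis, with error proportional to the self-join sizes. We show that similarity joins admit the same guarantee in any dimension, provided that the self-join sizes are measured at a looser threshold, and we find how much looser it must be.

Suppose that we want the number of pairs with cosine similarity at least $\tau$ among $n$ vectors, to within $E$, and that at most $B$ pairs have similarity at least $\sigma$. Up to logarithmic factors, the one-pass space complexity is $\min\{n,(n+B)B/E^2\}$ if $\sigma<\tau^2$ and $\min\{n,n^2B/E^2\}$ if $\sigma\ge\tau^2$. For a join of linear size, it jumps from polylogarithmic to linear at $\sigma=\tau^2$. The algorithm, *NSS*, uses similarity comparisons only. It also handles Jaccard similarity and every metric space.

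## 1. INTRODUCTION

A query optimizer needs the size of a similarity join before it runs the join. Lee, Ng and Shim [16] posed this as the vector similarity join size estimation (VSJ) problem. They identified high thresholds as the hard case, since almost no random pair qualifies there. Their solution samples from a locality sensitive hashing (LSH) index on all the vectors. For equi-joins no index is needed: the tug-of-war sketch [1, 2] reads the data once and keeps $O(\epsilon^{-2})$ counters. We ask whether similarity joins have such a synopsis.

For a sequence of vectors $v_1,\dots,v_n$, let $J_t$ be the number of pairs $i<j$ with $\cos(v_i,v_j)\ge t$.

**DEFINITION 1 (THE STREAMING VSJ PROBLEM).** *Given $n$, thresholds $0<\sigma\le\tau<1$, an error $E$ and a promise that $J_\sigma\le B$, read the vectors once and return a number within $E$ of $J_\tau$ with probability at least $2/3$.*

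The quantity to be estimated is the join size at exactly $\tau$. The looser threshold $\sigma$ only sets the scale of the error, and $\sigma=\tau$ is allowed. The data and their order are arbitrary but fixed in advance. An *entry* is one stored vector together with $O(\log n)$ bits.

**THEOREM 1.** *Fix $0<\sigma\le\tau<1$. For $B\le n^2$ and $1\le E\le B/512$, let*

$$M=\begin{cases}\min\{n,\ (n+B)B/E^2\}&\text{if }\sigma<\tau^2,\\ \min\{n,\ n^2B/E^2\}&\text{if }\sigma\ge\tau^2.\end{cases}$$

*The streaming VSJ problem can be solved with $O(M\log^3 n)$ entries, in any dimension. Every algorithm needs $\Omega(M/\log n)$ bits, even when the vectors come from a fixed set of size $O(n^3)$.*

On that fixed set an entry takes $O(\log n)$ bits, so the bounds match up to logarithmic factors. To read them, take $B\ge n$ and $E=\epsilon B$. For $\sigma\ge\tau^2$ the cost is $\epsilon^{-2}$ divided by the selectivity $B/n^2$, capped at $n$. For $\sigma<\tau^2$ the selectivity disappears, and the cost is $\epsilon^{-2}$, as for equi-joins.

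Our key idea is to let a sampled vector's later neighbors keep it in the sample. Its sampling probability falls as it ages, and each arriving neighbor slows the fall. Our contributions are as follows:

- We reduce the geometry of the problem to one parameter, the claw number, in Section 4. It is bounded for cosine, Jaccard, Euclidean and general metric joins under explicit conditions on the thresholds.
- We present *NSS* in Section 5. It is unbiased and computes its own error bar.
- We show in Section 5.3 that, for an arbitrary join predicate, the synopsis size is governed by the best constant in a Cauchy–Schwarz inequality for the join.
- We prove matching lower bounds in Section 6. For $\sigma>\tau^2$, polynomial space is needed even with several passes.

## 2. RELATED WORK

Lattice Counting [15] estimates set similarity join sizes by fitting a power law. *LSH-SS* [16] needs random access to an index of linear size, and its guarantees assume conditions on the density of true pairs inside and outside the buckets. Das et al. [5] give sketches for spatial joins in low dimension. Rafiei and Deng [19] give a one-pass estimator for Hamming similarity joins, whose cost can grow exponentially with the dimension.

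The closest recent work is by Liu and Zhang [18]. For an arbitrary similarity function, they show that approximating the self-join size takes $\Omega(n)$ bits in one pass and $\tilde\Theta(\sqrt n)$ space in a constant number of passes, at least two. They also prove polynomial bounds for the second frequency moment of noisy data [17]. Zhang obtains small one-pass algorithms for the *sum* of all cosine similarities [20] and of all Gaussian kernel values [21]. These sums are squared norms in a feature space, which a threshold count is not. We know of no earlier one-pass estimator for threshold joins that stores polylogarithmically many vectors in high dimension when the join has linear size.

Several ingredients of *NSS* are known. Comparing a fixed random rank with a falling threshold comes from priority sampling [7], and Duffield et al. [8] let the weights grow as matching items arrive. Counting the later matches of a sampled item is sample-and-hold [2, 10]. Braverman and Ostrovsky [4] and Jayaram, Woodruff and Zhou [11] use it for frequency moments, and the latter reach polylogarithmic space for $F_2$ by comparing only counters of similar age. Our dyadic blocks, as in Bentley and Saxe [3], play that role. These algorithms concern exact matches, which partition the data into classes. Similarity gives no such partition. Our new step is a variance bound that holds for every graph of near pairs (Lemma 3).

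## 3. BASELINE METHODS

Call a pair *true* if its similarity is at least $\tau$, and *near* if it is at least $\sigma$. We identify a vector with its position in the stream. Let $d(u)$ be the number of true pairs $(u,v)$ with $v>u$.

### 3.1 Random Sampling

Keep each vector independently with probability $q=\min\{1,10nB/E^2\}$. Count the true pairs that kept vectors form with later arrivals, and divide by $q$. The estimate is unbiased. It is exact if $q=1$, and otherwise its variance is at most $\sum_u d(u)^2/q\le nB/q=E^2/10$. By Chebyshev's and Markov's inequalities, with probability at least $0.8$ the error is at most $E$ and at most $10nq$ vectors are kept. This proves the upper bound of Theorem 1 for $\sigma\ge\tau^2$.

### 3.2 Tug-of-War

For a collection $C$, let $SJ(C)$ be the number of ordered near pairs in $C$, including each member paired with itself. For the whole stream we write $SJ_t=n+2J_t$.

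When "near" means "equal", tug-of-war estimates the size of the join of $R$ and $S$ to within $\epsilon\sqrt{SJ(R)\,SJ(S)}$ [1]. It gives equal values the same random sign and different values uncorrelated signs. This requires the indicator of a match to be a positive semidefinite kernel. For a reflexive symmetric predicate, that happens only if the predicate is transitive. We will recover the guarantee by sampling instead.

## 4. CLAW NUMBERS FOR THE VSJ PROBLEM

From now on, "true" and "near" may be any reflexive symmetric predicates such that true pairs are near. A set is *scattered* if no two of its members are near.

**DEFINITION 2.** *The claw number $\kappa$ is the largest size of a scattered set whose members all form true pairs with one common object.*

**LEMMA 1.** *The following bounds hold, where $\tilde t=2t/(1+t)$.*

| Measure | True | Near | Condition | $\kappa$ is at most |
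|---|---|---|---|---|
| cosine | $\ge\tau$ | $\ge\sigma$ | $\sigma<\tau^2$ | $(1-\sigma)/(\tau^2-\sigma)$ |
| Jaccard | $\ge\tau$ | $\ge\sigma$ | $\tilde\sigma<\tilde\tau^2$ | $(1-\tilde\sigma)/(\tilde\tau^2-\tilde\sigma)$ |
| Euclidean | $\le\rho$ | $\le\gamma\rho$ | $\gamma>\sqrt2$ | $\gamma^2/(\gamma^2-2)$ |
| any metric | $\le\rho$ | $\le2\rho$ | none | $1$ |

These are packing bounds of the classical Johnson and Rankin type. See Appendix A.1 for a proof.

**EXAMPLE 1.** *For the DBLP data, [16] reports $n\approx800K$, $J_{0.9}\approx42K$ and $J_{0.7}\approx103K$. Take $\tau=0.9$ and $\sigma=0.7$, so that $\kappa\le2$. For relative error $\epsilon$, we get $(n+B)B/E^2\approx53/\epsilon^2$, whereas $n^2B/E^2$ exceeds $n$. This comparison ignores the logarithmic factors, which are large at this $n$.*

## 5. NEIGHBOR-SUSTAINED SAMPLING

Suppose that the vectors are orthogonal, except for $\sqrt n$ copies of one vector spread evenly through the stream. The copies form about $n/2$ true pairs, and a uniform sample needs about $\sqrt n$ vectors to contain one of them.

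Now suppose that a vector of age $\ell$ is held with probability about $c/\ell$, where $c$ counts the vector and its later neighbors. A copy is then held with probability at least about $1/\sqrt n$, so we catch one with constant probability. Yet we hold only about $\sum_\ell 1/\ell\approx\ln n$ vectors. In general, age must be replaced by a quantity that reflects how crowded the stream has been.

### 5.1 The NSS Algorithm

Let $n\ge2$, $L=\lfloor\log_2n\rfloor$, $H=\sum_{i\le n}1/i$ and $k=\lceil3\ln(400n)\rceil$. A *block* of level $j\ge1$ is an interval $((i-1)2^j,\,i2^j]$ of positions contained in $[1,n]$. It *closes* when its last vector arrives. For $u$ in a block $I$, let $c_I(u)$ be the number of $v\in I$ with $v\ge u$ that are near $u$. Note that $c_I(u)\ge1$.

#### 5.1.1 Rates and Samplers

Every vector starts with *rate* $\pi(u)=1$. When a block $I$ closes, it receives an integer *price* $\theta_I\ge1$, and the rate of each $u\in I$ becomes

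$$\pi(u)\leftarrow\min\{\pi(u),\ c_I(u)/\theta_I\}.\tag{1}$$

A *sampler* gives each vector an independent uniform *rank* $r\in(0,1]$ and holds it as long as $r\le\pi(u)$. Rates never rise, so a discarded vector is never needed again. For a held vector we count the near arrivals, which gives $c_I(u)$ exactly when $I$ closes. Rates are defined for all vectors but computed only for those held. We run $s$ independent *main* samplers.

#### 5.1.2 Choosing the Prices

The price should bring the total rate in a block down to a constant. To keep prices independent of the main samplers, each level $j$ has its own group $P_j$ of $k$ *pilot* samplers, which sets the prices at that level.

**Algorithm 1** NSS

```
Procedure NSS(σ, τ, s)
 1: Ĵτ = Ĵσ = T = 0; all samplers are empty
 2: for t from 1 to n do
 3:    for each entry u of each main sampler do
 4:       if (u,t) is true then Ĵτ = Ĵτ + 1/(s·π(u))
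 5:       if (u,t) is near then Ĵσ = Ĵσ + 1/(s·π(u))
 6:    add 1 to the counter c of every entry near t, in all samplers
 7:    give each sampler an entry for t with c = π = 1 and a new rank r
 8:    for j = 1, 2, ... while 2^j divides t do Close((t − 2^j, t], j)
 9: return Ĵτ and Z = n + Ĵσ + T/L

Procedure Close(I, j)
 1: θ = least positive integer such that at most 2k entries
        in group P_j have r ≤ c/θ
 2: T = T + θ; empty the samplers of P_j
 3: for each entry u in I, in all samplers, do
 4:    π(u) = min(π(u), c/θ); delete the entry if r > π(u)
```

### 5.2 Analysis

#### 5.2.1 Space and Variance

Two facts drive the analysis. First, the price of a block is at most its self-join size. Blocks of one level are disjoint, so the total price $T$ is at most $L(n+J_\sigma)$. Second, a vector with few later neighbors receives a small color in a greedy coloring. This bounds the variance by $T$ times a maximum over scattered sets, which the claw number controls.

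**THEOREM 2.** *Let $s\ge k$. With probability at least $0.99$, NSS holds $O(s\log n+\log^3n)$ entries at all times, and $T\le L(n+J_\sigma)$. Conditioned on any ranks of the pilots,*

$$\mathbf E[\hat J_\tau]=J_\tau,\qquad \mathrm{Var}[\hat J_\tau]\le3\kappa^2\,T H J_\sigma/s.$$

See Appendix A.2 for a proof. Take $s=\max\{k,\lceil60\kappa^2LH(n+B)B/E^2\rceil\}$. By Chebyshev's inequality, with probability at least $0.94$ the space bound holds and the error is at most $E$. With Lemma 1, and the option of storing everything, this proves the upper bound of Theorem 1 for $\sigma<\tau^2$. Each arrival costs one comparison per entry.

The space bound becomes a worst-case bound if we abort when it is exceeded, or when a price exceeds $n^2$. Ranks are then compared only with ratios of integers of size at most $n^2$. So $O(\log(ns))$ bits per rank decide all comparisons with high probability.

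#### 5.2.2 A Computable Error Bar

*NSS* does not need the promise $B$ to know how accurate it is.

**THEOREM 3.** *Let $0<\epsilon\le1$ and $s\ge\max\{k,200\kappa^3LH/\epsilon^2\}$. With probability at least $0.87$,*

$$|\hat J_\tau-J_\tau|\le\epsilon Z\quad\text{and}\quad Z\le13\,SJ_\sigma.$$

See Appendix A.3 for a proof. Returning $Y=n+2(\hat J_\tau+\epsilon Z)$ and rescaling $\epsilon$ gives the following.

**COROLLARY 1.** *One pass and $O(\kappa^3\epsilon^{-2}\log^3n)$ entries suffice to return, with probability at least $0.87$, a number $Y$ with*

$$SJ_\tau\le Y\le SJ_\tau+\epsilon\,SJ_\sigma\le(1+\epsilon)SJ_\sigma.$$

For instance, in every metric space, $O(\epsilon^{-2}\log^3n)$ stored points give an estimate between the self-join size at radius $\rho$ and $1+\epsilon$ times the self-join size at radius $2\rho$.

### 5.3 Non-self Joins and Arbitrary Predicates

After reading a relation $R$, the main samplers form a synopsis of $R$. For a relation $S$ presented later, let $d_S(u)$ be the number of members of $S$ that join with $u$. We estimate the join size $J(R,S)$ by summing $d_S(u)/(s\pi(u))$ over the entries.

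The synopsis depends only on the near predicate. So in this section the join predicate is arbitrary and can be chosen afterwards. Define

$$\Lambda=\sup_{R,S}\frac{J(R,S)}{\sqrt{SJ(R)\,SJ(S)}}$$

over finite nonempty multisets. For equi-joins $\Lambda=1$, by the Cauchy–Schwarz inequality. The *tagged* version of the problem adds to each object an attribute that must be equal for a pair to join or be near. Tagging does not change $\Lambda$, again by Cauchy–Schwarz.

**THEOREM 4.** *Let $0<\epsilon\le1$.*

*(a) If $\Lambda<\infty$, a one-pass synopsis of $R$ with $O((1+\Lambda^2/\epsilon^2)\log^3|R|)$ entries estimates $J(R,S)$ to within $\epsilon\sqrt{SJ(R)\,SJ(S)}$ with probability at least $0.9$, for each fixed $S$.*

*(b) For the predicates of Section 4, $\Lambda\le\kappa$.*

*(c) For every $2\epsilon\le\lambda<\Lambda$, any synopsis with the guarantee in (a) for the tagged problem needs $\Omega(\lambda^2/\epsilon^2)$ bits on some relations.*

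See Appendix A.4 for a proof. Thus a Cauchy–Schwarz inequality for the join is all that the tug-of-war guarantee requires.

## 6. LOWER BOUNDS

The obstacle is a star. Many vectors can have similarity $\tau$ to a center while having similarity only about $\tau^2$ to one another. If $\sigma\ge\tau^2$, nothing marks the center as important when it arrives, and the leaves contribute nothing to $J_\sigma$ among themselves. If $\sigma<\tau^2$, a large star must contain many near pairs.

**THEOREM 5.** *With the parameters of Theorem 1, every algorithm for the streaming VSJ problem needs $\Omega(M/\log n)$ bits, even on vectors from a fixed set of size $O(n^3)$.*

See Appendix A.5 for a proof. This completes Theorem 1. The construction there has high dimension and similarities very close to $\tau$. The next theorem shows that neither is the reason for the jump at $\tau^2$.

**THEOREM 6.** *Fix $\tau^2<\sigma\le\tau<1$, and let $D\ge1$ be an integer with $n\ge16D^2$. Returning $Y$ with $SJ_\tau\le Y\le D\cdot SJ_\sigma$ with probability $2/3$ requires $\Omega(n/D^2)$ bits in one pass and $\Omega((n/D^2)^{1/3}/p)$ bits in $p$ passes, even in dimension $O(\log n)$.*

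See Appendix A.6 for a proof, which uses the standard reductions, as in [18].

## 7. CONCLUSION

We have determined the one-pass space complexity of cosine similarity join size estimation up to logarithmic factors. When the error is measured against a threshold below $\tau^2$, similarity joins cost about as much as equi-joins. Otherwise uniform sampling is essentially optimal. Our results concern space and do not improve the running time of estimators with random access. *NSS* does not support deletions, and we have not evaluated it experimentally.

# APPENDIX

## A. PROOFS

We use the following standard results.

- *Chernoff bounds.* Let $X$ be a sum of independent indicators. If $\mathbf EX\le\mu$, then $\Pr(X>2\mu)\le e^{-\mu/3}$. If $\mathbf EX\ge\mu$, then $\Pr(X\le\mu/2)\le e^{-\mu/8}$.
- *Turán's theorem.* If $C$ has no scattered subset larger than $\kappa$, then $SJ(C)\ge|C|^2/\kappa$.
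- *Communication bounds.* Let Alice hold $x\in\{0,1\}^N$, and allow error $1/3$. If Bob holds $i$ and must learn $x_i$ from one message (INDEX), then $\Omega(N)$ bits are needed [14]. If Bob holds a set and must decide whether $x$ vanishes on it (disjointness), then $\Omega(N)$ bits are needed in any number of rounds [13].

### A.1 Proof of Lemma 1

Consider a scattered set of $m$ objects that all form true pairs with a center $z$.

*Cosine.* Normalize the vectors $x_1,\dots,x_m$ and $z$. Then

$$m^2\tau^2\le\Big\langle\sum x_i,z\Big\rangle^2\le\Big\|\sum x_i\Big\|^2\le m+m(m-1)\sigma,$$

so $m(\tau^2-\sigma)\le1-\sigma$.

*Jaccard.* Two nonempty sets have similarity at least $t$ exactly when $|A\cap A'|\ge\tilde t\,(|A|+|A'|)/2$. Let the sets $A_1,\dots,A_m$ have average size $w$. Then $\sum_i|A_i\cap z|\ge m\tilde\tau(w+|z|)/2\ge m\tilde\tau\sqrt{w|z|}$. Cauchy–Schwarz over the elements of $z$ gives

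$$m^2\tilde\tau^2w\le\sum_{i,j}|A_i\cap A_j|\le mw+m(m-1)\tilde\sigma w,$$

and we conclude as before.

*Euclidean.* With $z$ at the origin,

$$m(m-1)\gamma^2\rho^2\le\sum_{i,j}\|x_i-x_j\|^2\le2m\sum_i\|x_i\|^2\le2m^2\rho^2.$$

*Any metric.* Two points within $\rho$ of $z$ are within $2\rho$ of each other. □

### A.2 Proof of Theorem 2

Let $\pi_j(u)$ be the rate of $u$ after its blocks of levels at most $j$ have closed, with $\pi_0(u)=1$. Let $\pi^*(u)$ be the final rate. Put $F(I)=\sum_{u\in I}c_I(u)$, which is $|I|$ plus the number of near pairs in $I$.

**LEMMA 2.** *With probability at least $0.995$, every block $I$, of any level $j$, satisfies*

$$\theta_I\le F(I)\quad\text{and}\quad\sum_{u\in I}\pi_j(u)\le4.\tag{2}$$

PROOF. Group $P_j$ is emptied whenever a block of level $j$ closes, so prices of level $j$ or higher never affect it. By induction, the prices of level $j$ depend only on the ranks in $P_1,\dots,P_j$.

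Fix $I$ of level $j$ and condition on $P_1,\dots,P_{j-1}$. This fixes $\pi_{j-1}$. Define

$$\varphi(\theta)=\sum_{u\in I}\min\{\pi_{j-1}(u),\,c_I(u)/\theta\}.$$

Let $X(\theta)$ be the number of entries counted in line 1 of *Close*. It is nonincreasing in $\theta$, and it is a sum of independent indicators with mean $k\varphi(\theta)$.

Since $\varphi(F(I))\le1$, we have $X(F(I))\le2k$ except with probability $e^{-k/3}$. This gives $\theta_I\le F(I)$.

The sum in (2) equals $\varphi(\theta_I)$, so it is at most 4 if $\varphi(1)\le4$. Otherwise let $\theta'$ be the largest integer with $\varphi(\theta')>4$. Except with probability $e^{-k/2}$, we have $X(\theta')>2k$. Then $\theta_I>\theta'$, and so $\varphi(\theta_I)\le4$.

There are fewer than $n$ blocks, and $2ne^{-k/3}\le0.005$. □

Blocks of one level are disjoint, so (2) implies $T\le L(n+J_\sigma)$.

We next bound the space. In step $t$, the number of entries peaks after line 7. At that moment $[1,t-1]$ is a disjoint union of at most $L$ maximal closed blocks and at most one single position. Under (2), the rates of $1,\dots,t$ therefore sum to at most $4L+5$.

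Condition on pilots that satisfy (2). The number of main entries is then a sum of independent indicators with mean at most $s(4L+5)$. It exceeds twice this bound with probability at most $e^{-3k}$.

For $P_j$, condition on lower groups that satisfy (2) at levels below $j$. The group holds only vectors that arrived after the last closing at level $j$, and the conditioning fixes their rates. So the same bound holds with $k$ in place of $s$.

A union bound over the $n$ steps and $L+1$ groups costs less than $0.005$. The number of entries is thus $O((s+kL)L)$ with probability at least $0.99$.

We turn to the variance. For a real function $a$ on the positions, let

$$\alpha(a)=\max_{U\text{ scattered}}\ \sum_{u\in U}a(u)^2.$$

**LEMMA 3.** *For any prices and any $a$,*

$$\sum_ua(u)^2\Big(\frac1{\pi^*(u)}-1\Big)\le TH\,\alpha(a).$$

PROOF. By (1), $1/\pi^*(u)$ is the maximum of 1 and the numbers $\theta_I/c_I(u)$ over blocks $I\ni u$. So the left side is at most

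$$\sum_I\theta_I\sum_{u\in I}\frac{a(u)^2}{c_I(u)}.$$

Fix $I$ and color it from its last position to its first. Give $u$ the least positive integer not used by a later near member of $I$. There are $c_I(u)-1$ such members, so the color of $u$ is at most $c_I(u)$. Each color class is scattered. Hence class $i$ contributes at most $\alpha(a)/i$ to the inner sum, which is therefore at most $H\alpha(a)$. □

For a set $G$ of pairs $(u,v)$ with $u<v$, let $d_G(u)$ count those whose first member is $u$. Let $\hat J_G$ be the value that line 4 would accumulate if it tested membership in $G$.

**LEMMA 4.** *Conditioned on the pilots, $\hat J_G$ has mean $|G|$ and variance at most $TH\alpha(d_G)/s$.*

PROOF. The conditioning fixes all rates. Let $\pi^v(u)\ge\pi^*(u)$ be the rate of $u$ when $v$ arrives. In one sampler, where $u$ has rank $r$, its contribution before division by $s$ is

$$\sum_{v:(u,v)\in G}\frac{\mathbf 1[r\le\pi^v(u)]}{\pi^v(u)}.$$

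Each term has mean 1 and variance at most $1/\pi^*(u)-1$. So the sum has mean $d_G(u)$ and variance at most $d_G(u)^2(1/\pi^*(u)-1)$. These sums are independent over vectors and samplers. Apply Lemma 3. □

**LEMMA 5.** *For scattered $U$ and any collection $S$, $\sum_{u\in U}d_S(u)^2\le\kappa^2SJ(S)$.*

PROOF. Let $S_u$ consist of the members of $S$ that form a true pair with $u$. It has no scattered subset larger than $\kappa$, so $d_S(u)^2\le\kappa\,SJ(S_u)$ by Turán's theorem. Since $U$ is scattered, each member of $S$ lies in at most $\kappa$ of the sets $S_u$. Hence $\sum_uSJ(S_u)\le\kappa\,SJ(S)$. □

Finally, let $S$ consist of the positions that are the later member of some true pair. Then $d\le d_S$, and $SJ(S)\le J_\tau+2J_\sigma\le3J_\sigma$. Lemma 5 gives $\alpha(d)\le3\kappa^2J_\sigma$. Lemma 4, applied to the true pairs, proves the theorem. □

### A.3 Proof of Theorem 3

We show that if $\alpha(d)$ is large, then there are many near pairs whose number is estimated reliably. This forces $Z$ to be large.

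Let $U$ attain $\alpha(d)$. A position $v$ is a later true partner of at most $\kappa$ members of $U$. Assign it to one of them, if there are any, uniformly at random. Let $C_u$ be the set assigned to $u$. Since $\mathbf E|C_u|\ge d(u)/\kappa$, we can fix an assignment with

$$Q:=\sum_{u\in U}|C_u|^2\ge\alpha(d)/\kappa^2.$$

Let $G$ be the set of near pairs that lie inside a single $C_u$, and let $K=n+|G|$. The sets $C_u$ are disjoint, so Turán's theorem gives $Q\le2\kappa K$. A scattered set meets each $C_u$ in at most $\kappa$ positions, and $d_G\le|C_u|$ on $C_u$. Therefore

$$\alpha(d)\le2\kappa^3K,\qquad\alpha(d_G)\le\kappa Q\le2\kappa^2K.$$

Condition on the pilots and put $W=TH/s$. Since $Z\ge T/L$, we always have $W\le\epsilon^2Z/(200\kappa^3)$.

If $K\le200\kappa^2W$, then $K\le Z$. Otherwise, Lemma 4 and Chebyshev's inequality give

$$\Pr(n+\hat J_G<K/2)\le8\kappa^2W/K<0.04,$$

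and $Z\ge n+\hat J_\sigma\ge n+\hat J_G$. In both cases $K\le2Z$, and hence $\alpha(d)\le4\kappa^3Z$, with probability at least $0.96$.

By Lemma 4 again, $|\hat J_\tau-J_\tau|\le5\sqrt{W\alpha(d)}$ with probability at least $0.96$. When both events hold, the error is at most $5\epsilon Z/\sqrt{50}\le\epsilon Z$.

Markov's inequality gives $\hat J_\sigma\le25J_\sigma$ with probability at least $0.96$, and $T/L\le n+J_\sigma$ holds with probability at least $0.99$. Together these give $Z\le2n+26J_\sigma=13\,SJ_\sigma$. The failure probabilities sum to $0.13$. □

### A.4 Proof of Theorem 4

(a) Let $U$ be scattered, and let $R'$ contain $d_S(u)$ copies of each $u\in U$. Both $J(R',S)$ and $SJ(R')$ equal $\sum_{u\in U}d_S(u)^2$. The definition of $\Lambda$ therefore gives $\alpha(d_S)\le\Lambda^2SJ(S)$.

Conditioned on the pilots, the estimate is unbiased and has variance $s^{-1}\sum_ud_S(u)^2(1/\pi^*(u)-1)$. The bounds on space and on $T$ in Appendix A.2 use only the near predicate. So by Lemma 3, with probability at least $0.99$ the variance is at most $LH\Lambda^2SJ(R)SJ(S)/s$. Take $s=\max\{k,\lceil20\Lambda^2LH/\epsilon^2\rceil\}$ and apply Chebyshev's inequality.

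(b) Let $\Delta(u)$ count the members of $R$ near $u$, including $u$. Order $R$ at random. The members that precede all their other near members form a scattered set, which contains $u$ with probability $1/\Delta(u)$. Lemma 5 gives $\sum_ud_S(u)^2/\Delta(u)\le\kappa^2SJ(S)$. By Cauchy–Schwarz,

$$J(R,S)^2\le\sum_u\Delta(u)\cdot\sum_u\frac{d_S(u)^2}{\Delta(u)}\le\kappa^2SJ(R)SJ(S).$$

(c) Choose $R_0,S_0$ with $J_0=J(R_0,S_0)>\lambda\sqrt{SJ(R_0)SJ(S_0)}$. Let $N=\lfloor\lambda^2/(4\epsilon^2)\rfloor$. Given $x\in\{0,1\}^N$, Alice forms $R$ from $N$ copies of $R_0$, tagged $(i,x_i)$, and sends the synopsis. Bob queries $S_0$ with tag $(i,1)$. The join size is $x_iJ_0$, and the allowed error is $\epsilon\sqrt{N\,SJ(R_0)SJ(S_0)}<J_0/2$. So Bob solves INDEX. □

### A.5 Proof of Theorem 5

Alice encodes a string in the first part of the stream. Bob's continuations reveal noisy Hadamard coefficients of it, and he decodes as in [9].

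**Parameters.** Let $N$ be the largest power of two not above $n/4$. Let $\beta$ be the largest power of two not above $\min\{B/2,N^2\}$. Then $\beta\ge B/64\ge8E$. Put $a=\max\{1,\beta/N\}$ and $\ell=\min\{N,\beta\}$, so that $a\ell=\beta$ and $a\le\ell\le N$. Set

$$(m,b)=(\ell,a)\ \text{ if }\sigma<\tau^2,\qquad(m,b)=(a,\ell)\ \text{ if }\sigma\ge\tau^2.$$

In both cases $mb=\beta$, $a$ divides $m$, and $m$ divides $N$. Let $g$ be the largest power of two not above $\min\{m,(\beta/8E)^2\}$.

Split $N$ positions into $N/m$ *batches* of size $m$. Partition each batch in two ways: into *clusters* of size $a$, and into $g$ *classes* of size $m/g$. Take orthonormal vectors $z_C$ for the clusters $C$, and $e_{p,+1},e_{p,-1}$ for the positions $p$.

**Alice's vectors.** Alice holds $x^h\in\{\pm1\}^g$ for each batch $h$, a total of $K=Ng/m$ bits. For a position $p$ in class $i$ of batch $h$, write $x_p=x^h_i$. If $p$ is in cluster $C$, she inserts

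$$\sqrt{1-\eta^2}\,z_C+\eta\,e_{p,x_p},$$

where $\eta>0$ is chosen below.

**Bob's vectors.** A query consists of a batch $h$ and a row $y$ of a $g\times g$ Hadamard matrix $\Phi$. Write $y_p=y_i$ for $p$ in class $i$. For each cluster $C$ in batch $h$, Bob appends the $b$ unit vectors

$$\zeta z_C+\eta\sum_{p\in C}e_{p,y_p}+\xi f_{C,j},\qquad1\le j\le b.$$

Here $\zeta=(\tau-\eta^2)/\sqrt{1-\eta^2}$ and $\xi=\sqrt{1-\zeta^2-a\eta^2}$. The $f_{C,j}$ are unit vectors in new coordinates private to $C$, with pairwise inner products $-1/(b-1)$ if $b>1$. Bob thus appends $mb/a=\ell$ vectors. He pads the stream to length $n$ with new orthonormal vectors. Over all inputs and queries, only $O(n^3)$ vectors occur.

**Similarities.** Vectors of different clusters are orthogonal. Within a cluster:

- Two of Alice's vectors have similarity $1-\eta^2$.
- Alice's vector at $p$ and any of Bob's have similarity $\tau$ if $x_p=y_p$, and $\tau-\eta^2$ otherwise.
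- Two of Bob's vectors have similarity $\zeta^2+a\eta^2-\xi^2/(b-1)$. As $\eta\to0$, this tends to $\tau^2-(1-\tau^2)/(b-1)$.

Fix $\eta$ small enough that $\xi$ is real, the first value is at least $\tau$, and the last is below $\tau^2$.

Alice's vectors form $N(a-1)/2\le\beta/2$ near pairs. At most $mb=\beta$ near pairs are mixed. Bob's vectors form no near pair if $\sigma\ge\tau^2$, and at most $(m/a)b^2/2=\beta/2$ otherwise. Hence $J_\sigma\le2\beta\le B$, and the promise holds. Moreover,

$$J_\tau=\frac{N(a-1)}2+\frac\beta2+\frac{\beta}{2g}\langle x^h,y\rangle.$$

An estimate with error $E$ thus gives $\langle x^h,y\rangle$ to within $2gE/\beta\le\sqrt g/4$.

**Decoding.** Alice sends the memory states of $O(\log n)$ independent runs. Bob continues copies of them with each of the $K\le N$ queries and takes medians. With probability at least $0.9$, all his answers have the above accuracy.

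He then knows each $\Phi x^h$ with squared Euclidean error at most $g^2/16$. Since $\Phi/\sqrt g$ is orthogonal, he knows $x^h$ with squared error at most $g/16$. Rounding to signs makes at most $K/16$ mistakes in total.

Fix the random bits so that this succeeds for a $0.9$ fraction of Alice's inputs. A Hamming ball of radius $K/16$ contains at most $2^{0.34K}$ strings. A message of $t$ bits must therefore satisfy $2^{t+0.34K}\ge0.9\cdot2^K$, which gives $t\ge K/2$. So one run needs $\Omega(K/\log n)$ bits.

It remains to evaluate $K=\Theta(\min\{n,(N/m)B^2/E^2\})$. If $\sigma<\tau^2$, then $N/m=\max\{1,N/\beta\}=\Theta((n+B)/B)$. If $\sigma\ge\tau^2$, then $N/m=\min\{N,N^2/\beta\}=\Theta(\min\{n,n^2/B\})$. Since $B\ge E$, we get $K=\Theta(M)$ in both cases. □

### A.6 Proof of Theorem 6

Choose $\tau<\tau'<\sqrt\sigma$, and let all vectors $e$ and $f$ below be orthonormal. Alice holds $x\in\{0,1\}^N$ and inserts $a$ copies of $e_{i,x_i}$ for each $i$. Bob holds $Q\subseteq[N]$. For each $i\in Q$ he appends the $b$ vectors $\tau'e_{i,1}+\sqrt{1-\tau'^2}\,f_{i,j}$, $1\le j\le b$. He then pads the stream to length $n$ with new orthonormal vectors.

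Suppose that $Na^2\le n$ and $ab\ge Dn$. If $x$ vanishes on $Q$, only copies are near, so $D\cdot SJ_\sigma\le D(n+Na^2)\le2Dn$. Otherwise $SJ_\tau\ge n+2ab>2Dn$. So $Y$ distinguishes the two cases.

For one pass, take $|Q|=1$, $a=4D$, $b=\lfloor n/2\rfloor$ and $N=\lfloor n/(16D^2)\rfloor$. This solves INDEX. For $p$ passes, take $N=\lfloor(n/(16D^2))^{1/3}\rfloor$, $a=4DN$ and $b=\lfloor n/(2N)\rfloor$. This solves disjointness with $2p-1$ messages. Both choices satisfy the two conditions and use at most $n$ vectors before padding.

In every stream, each similarity differs from both thresholds by a positive constant, and only $O(n^2)$ vectors occur overall. By the Johnson–Lindenstrauss lemma [12], one fixed map into dimension $O(\log n)$ preserves all their cosines to within any given constant. It therefore preserves the true and near pairs. □

## B. ADDITIONAL DISCUSSION

### B.1 Sharpness for Other Measures

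The reductions in Appendix A.6 need only far-apart stars with arbitrarily many scattered leaves. Such stars exist in each of the following cases, so the thresholds in Lemma 1 cannot be improved.

- Euclidean space with $\gamma<\sqrt2$: place the leaves at distance $\rho$ from the center in orthogonal directions.
- General metrics with near radius below $2\rho$: use a tree metric.
- Jaccard similarity with $\tilde\sigma>\tilde\tau^2$: take random subsets of a large center, with density strictly between $\tilde\tau$ and $\sqrt{\tilde\sigma}$. Pad each to the size of the center with private elements.

### B.2 Multi-way Joins

The synopses also give the guarantee that Dobra et al. [6] obtain for multi-way equi-joins. Let $R_1,\dots,R_p$ have size at most $n$, and let a connected graph specify which pairs in a tuple must be true. Build independent synopses of $R_1,\dots,R_{p-1}$. Scan $R_p$ and count the resulting tuples, weighting each entry by $1/(s\pi(u))$. Conditioned on pilots satisfying (2), this estimate is unbiased, and its variance is at most

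$$\kappa^p\big((1+LH/s)^{p-1}-1\big)\prod_{i=1}^pSJ(R_i).\tag{3}$$

To prove this, let $X(x_A)$ count the join tuples that extend a partial tuple $x_A$. The total weights of different objects are independent, with mean 1 and variance $\nu(u)=(1/\pi^*(u)-1)/s$. So the variance equals

$$\sum_{\emptyset\ne A\subseteq[p-1]}\ \sum_{x_A}X(x_A)^2\prod_{i\in A}\nu(x_i).$$

Fix $A$ and apply Lemma 3 to each index $i\in A$ in turn. Each application removes $\nu(x_i)$, restricts $x_i$ to a scattered set $U_i$, and costs a factor of at most $LH\,SJ(R_i)/s$.

Any object has at most $\kappa$ true partners in $U_i$. By Turán's theorem, it has at most $\sqrt{\kappa SJ(R_l)}$ true partners in $R_l$. Choose an edge $ij$ with $i\in A$ and $j\notin A$, and extend it to a spanning tree. Let $\Pi=\prod_{l\notin A,\,l\ne j}\sqrt{\kappa SJ(R_l)}$. For fixed $x_i$, growing tuples along the tree shows that each $X(x_A)$ is at most $d_{R_j}(x_i)\Pi$, and that their sum is at most $\kappa^{|A|-1}d_{R_j}(x_i)\Pi$.

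Lemma 5 now bounds the restricted sum of $X(x_A)^2$ by $\kappa^p\prod_{l\notin A}SJ(R_l)$. Summing over $A$ gives (3).
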